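# Lower Bounds for Translating Fuzzy Answer Set Programs with T-Conorms to Fuzzy Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rule bodies of a fuzzy answer set program use only t-norms, its completion and loop formulas define its answer sets without any new atoms. We show how far this fails once t-conorms are admitted. Using the product, the probabilistic sum and two Yager t-norms, one with an irrational parameter, we construct programs with $9k+3$ atoms whose translations need at least $k/3-1$ auxiliary atoms. The bound holds for finite theories of any size, over all piecewise analytic unary and binary connectives. For a specially constructed continuous t-norm, a program with three atoms has no such translation, whatever the number of auxiliary atoms. For Łukasiewicz programs, we give generalized loop formulas that use the Gödel negation, and we prove a nearly matching exponential lower bound on formula size over the Łukasiewicz and Gödel connectives. No complexity-theoretic assumption is used.

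## 1 Introduction

Fuzzy answer set programming (FASP) extends the stable model semantics to truth values in $[0,1]$. Answer sets are defined by a minimality condition, and a solver based on model finding has to express that condition by formulas. For classical programs, Lin and Zhao (2004) did so by adding one formula per loop to the completion. Janssen, Schockaert, Vermeir and De Cock (2012) extended this result to FASP programs whose bodies are built from arbitrary left-continuous t-norms.

T-conorms were left open. Janssen et al. observed that the Łukasiewicz t-conorm can produce a collection of answer sets that is not closed, and hence not definable in Łukasiewicz logic. They doubted that loop formulas for the general case could be found. Their example does not decide the matter, because it becomes definable once the Gödel negation is allowed. One could still hope that better formulas, further connectives or a few new atoms would always suffice.

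We show that they do not. Our contributions are the following.

1. For programs over well-known continuous connectives, we prove a linear lower bound on the number of auxiliary atoms (Proposition 2). The target may be any finite theory over piecewise analytic unary and binary connectives. In particular, no such logic has loop formulas for these programs.
2. We construct a continuous t-norm and a program with one loop for which no number of auxiliary atoms suffices in those logics (Proposition 3).
3. For Łukasiewicz programs with $n$ atoms and $m$ body literals, we give a theory of size $O(m(2+m/n)^n)$ over the Łukasiewicz and Gödel connectives, without new atoms. Such a theory can require size $((m-9)/(n-6))^{n-6}$, even when there is only one loop (Propositions 4 and 5).

The first of these is the main result. It has no topological explanation, since the answer sets used in the proof are bounded by an analytic hypersurface and include that boundary. We show instead that any translation has to recover the roots of $k$ transcendental equations, and that each auxiliary atom accounts for at most three of them.

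Sections 2 and 3 fix the terminology. Section 4 introduces the programs, and Section 5 proves the main bound. Sections 6 and 7 contain the other two contributions. Section 8 discusses the assumptions, Section 9 reviews related work, and Section 10 concludes.

## 2 Preliminaries

A **connective** is any map $[0,1]^r\to[0,1]$ with $r\le2$. **Formulas** are built by connectives from atoms and constants in $[0,1]$. A **theory** is a finite set of formulas, and its **models** are the interpretations that give each of them the value 1.

We write $\mathcal T,\mathcal S,\mathcal I,\mathcal N$ for t-norms, t-conorms, residual implicators and negators. The subscripts $m,l,p$ indicate the Gödel, Łukasiewicz and product versions. Thus $\mathcal N_l(x)=1-x$, while $\mathcal N_m(x)$ is 1 for $x=0$ and 0 otherwise. The t-norm of Yager (1980) with parameter $\alpha$ is denoted by $\mathcal Y_\alpha$.

The **deficit** of a truth value $x$ is $1-x$. On arguments with deficits $a$ and $b$, the connectives that we need act as follows.

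| connective | deficit of the result |
|---|---|
| $\mathcal T_p$ | $a+b-ab$ |
| $\mathcal T_l$ | $\min(1,a+b)$ |
| $\mathcal Y_\alpha$ | $\min(1,(a^\alpha+b^\alpha)^{1/\alpha})$ |
| $\mathcal S_p$ | $ab$ |

Throughout, analytic means real analytic.

**Definition 1 (Piecewise analytic connective).** A **piece** is a set $\{x\in O\mid e(x)=0\}$, where $O\subseteq\mathbb R^r$ is open and $e$ is analytic on $O$, possibly zero. A connective is **piecewise analytic** if $[0,1]^r$ is a countable union of pieces, on each of which it agrees with a function analytic on the corresponding $O$.

Neither continuity nor monotonicity is required. Every connective definable in the real field with exponentiation is piecewise analytic, by analytic cell decomposition (van den Dries and Miller 1994). This covers the connectives above, as well as the Frank, Hamacher, Dombi and Schweizer–Sklar families and their residual implicators.

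**Definition 2 (Superposition).** Given some analytic germs at a point, their **superpositions** form the smallest class that contains them and is closed under $(u_1,u_2)\mapsto f(u_1,u_2)$. Here $f$ is any function analytic near the value of $(u_1,u_2)$ at that point.

Superpositions form a ring. By the chain rule, the superpositions of the coordinate functions are closed under partial derivatives.

## 3 Fuzzy Answer Set Programming

A **program** $P$ is a finite set of rules $a\gets B$. The head $a$ is an atom, and the body $B$ is built by t-norms and t-conorms from **literals**, i.e. atoms, constants and negated atoms $\mathcal N_l(b)$. An interpretation $I$ satisfies the rule if $I(a)\ge I(B)$.

The **reduct** $P^I$ replaces each negated atom by its value under $I$, and $I$ is an **answer set** if it is the least model of $P^I$. The positive dependency graph has an edge from each head to each unnegated atom of its body. A **loop** is a nonempty set of atoms in which every atom reaches every atom by a nonempty path within the set.

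**Definition 3 (Translation).** A **translation of $P$ with $\ell$ auxiliary atoms** is a theory over the atoms of $P$ and $\ell$ further atoms, such that the answer sets of $P$ are exactly the restrictions of its models.

A completion together with loop formulas is a translation with $\ell=0$. We place no bound on the size of a translation, and an answer set may extend to many models.

Nested bodies are only a convenience. If every subterm is named by a new atom, then in each answer set that atom has the value of its subterm. Substitution therefore turns a translation of the unnested program into a translation of the original one, with the same $\ell$.

To **guess** an atom $x$ is to include the rules $x\gets\mathcal N_l(x')$ and $x'\gets\mathcal N_l(x)$, and no other rules with these heads. They allow any value of $x$, with $x'=1-x$.

## 4 Programs with Hidden Roots

Fix an irrational $\alpha>1$ and an integer $k\ge2$. The program $P_k$ guesses $x_0$ and $x_{i\nu}$, for $1\le i\le k$ and $1\le\nu\le4$. Its other rules are

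$$
\begin{aligned}
w_0&\gets\mathcal S_p\big(x_0,\mathcal T_p(w_1,\dots,w_k)\big),\\
w_i&\gets\mathcal T_p\Big(\mathcal S_p(x_{i1},w_0),\ \mathcal S_p(x_{i2},w_i),\ \mathcal S_p\big(x_{i3},\mathcal Y_2(w_i,w_0)\big),\\
&\qquad\qquad\mathcal S_p\big(x_{i4},\mathcal Y_2(w_i,w_0,w_0)\big),\ \mathcal S_p\big(\tfrac12,\mathcal Y_\alpha(w_i,w_0)\big)\Big)\qquad(1\le i\le k).
\end{aligned}
$$

It has $9k+3$ atoms and size $O(k)$.

Let $z_0$ and $z_{i\nu}$ be the deficits of the guessed atoms. We restrict $z=(z_{i\nu})$ to the box $Z=(0,1/8)^{4k}$. Put

$$
h(t)=\big(1,\ t,\ \sqrt{t^2+1},\ \sqrt{t^2+2}\big),\qquad
f_i(t)=\sum_{\nu=1}^4z_{i\nu}h_\nu(t)+\tfrac12(t^\alpha+1)^{1/\alpha}.
$$

For $t\ge0$ we have $f_i(t)>1/2$ and $0\le f_i'(t)\le7/8$. The equation

$$t_i=f_i(t_i)\tag{1}$$

therefore has a unique solution $t_i>1/2$. It is analytic in $z$, with

$$\frac{\partial t_i}{\partial z_{i\nu}}=\frac{h_\nu(t_i)}{1-f_i'(t_i)}.\tag{2}$$

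Define $\zeta(z)=1/(t_1+\dots+t_k)$, which lies in $(0,1)$.

**Lemma 1.** *Let $z\in Z$ and $0<z_0<1$. The interpretation with these guesses and $w_0=\dots=w_k=1$ is an answer set of $P_k$ iff $z_0\le\zeta(z)$.*

*Proof.* The interpretation is a model of its reduct. It is not the least model iff there are deficits $\delta_0,\dots,\delta_k$ for the atoms $w_i$, not all zero, each of which is at most the deficit of the corresponding body.

Suppose that such deficits exist. If $\delta_0=0$, then $\delta_i\le\frac78\delta_i$ for all $i$, so all deficits vanish. Hence $\delta_0>0$. The deficit of a product is strictly below the sum of the deficits when two of them are positive. Thus $\delta_i<\delta_0f_i(\delta_i/\delta_0)$, which gives $\delta_i<t_i\delta_0$. The rule for $w_0$ now yields
$$\delta_0\le z_0\sum_{i\ge1}\delta_i<z_0\delta_0\sum_it_i,$$
so $z_0>\zeta(z)$.

Conversely, let $z_0>\zeta(z)$. Choose $0<\tau_i<t_i$ with $z_0\sum_i\tau_i>1$, and put $\delta_0=\varepsilon$ and $\delta_i=\varepsilon\tau_i$. The bodies have deficits $\varepsilon z_0\sum_i\tau_i+O(\varepsilon^2)$ and $\varepsilon f_i(\tau_i)+O(\varepsilon^2)$. Since $f_i(\tau_i)>\tau_i$, all rules hold for small $\varepsilon>0$. ∎

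The roots $t_i$ decide whether this interpretation is an answer set, but no atom stores them. We next show that a translation must nevertheless recover them.

**Lemma 2.** *Suppose that $P_k$ has a translation with $\ell$ auxiliary atoms over piecewise analytic connectives. Then at some point of $Z$ there are analytic germs $s_1(z),\dots,s_\ell(z)$ such that every $t_i$ is a quotient of superpositions of $z,\zeta,s_1,\dots,s_\ell$.*

*Proof.* Substitute 1 for each $w_i$, and express the guessed atoms and their complements through $z$ and $z_0$. This gives a theory in $(z,z_0,s)$, which we consider for $z\in Z$ and $0<z_0<1$. By Lemma 1, a pair $(z,z_0)$ extends to a model iff $z_0\le\zeta(z)$.

*An analytic choice of models.* Choose a piece for every occurrence of a connective, and one of $\{0\}$, $(0,1)$, $\{1\}$ for every $s_j$. The models that conform to this choice are defined, within an open set, by finitely many analytic equations. These express that the arguments lie in the chosen pieces and that the formulas have value 1. Summing squares gives one equation $\Phi=0$, where every germ of $\Phi$ is a superposition of the coordinates.

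There are countably many choices. Each set $\{\Phi=0,\ z_0=\zeta(z)\}$ is a countable union of analytic manifolds, and together their projections cover $Z$. By Sard's theorem, one of these manifolds projects submersively to $Z$ at some point. For the corresponding $\Phi$, the set $\{\Phi=0\}$ thus contains the graph $\Sigma$ of an analytic map $z\mapsto(\zeta(z),s(z))$ on an open ball.

*A manifold of models.* Let $A$ be the ring of superpositions of the coordinates $(z,z_0,s)$ at a point of $\Sigma$. Let $\mathfrak p$ be the ideal of those that vanish on $\Sigma$. Choose $\Phi_1,\dots,\Phi_c\in\mathfrak p$, with $c$ maximal, such that some $c\times c$ minor $D$ of their Jacobian is not in $\mathfrak p$. Near a point of $\Sigma$ where $D\ne0$, their common zeros form a manifold $M\supseteq\Sigma$.

Cramer's rule gives vector fields with coefficients in $A$ that annihilate every $\Phi_j$ and span the tangent spaces of $M$. By maximality, the gradient of any member of $\mathfrak p$ is a combination of the $\nabla\Phi_j$ along $\Sigma$, wherever $D\ne0$. The vector fields therefore map $\mathfrak p$ into itself. So all iterated derivatives of $\Phi$ along $M$ vanish on $\Sigma$. By analyticity, $\Phi$ vanishes on $M$ near $\Sigma$, and there $M$ consists of models.

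*Recovering the roots.* The function $z_0-\zeta(z)$ is at most 0 on $M$ and equals 0 on $\Sigma$. Along $\Sigma$, its gradient $(-\nabla\zeta,1,0)$ is therefore a combination of the $\nabla\Phi_j$. Conversely, every such combination annihilates the tangent space of $\Sigma$. If its $s$-components vanish, it is a multiple of $(-\nabla\zeta,1,0)$.

We can thus obtain $\nabla\zeta$ by solving linear equations over $A/\mathfrak p$. Its entries are quotients of superpositions of $z,\zeta,s$. Finally, (2) gives
$$t_i=\frac{\partial\zeta/\partial z_{i2}}{\partial\zeta/\partial z_{i1}}.\qquad∎$$

## 5 Counting Auxiliary Atoms

The functions $s_j$ in Lemma 2 are arbitrary, so one of them might carry information about many roots. To limit this, we follow a superposition one operation at a time. We track a dimension that never increases and that must fall when new roots are obtained.

Fix a point of $Z$. Let $K$ be the algebraic closure of the fraction field of the analytic germs at that point. It contains $\mathbb C$. All subfields below contain $\mathbb C$, and all derivations are $\mathbb C$-linear. Let $\mathcal X$ be the $K$-span of the derivations $\partial/\partial z_{i\nu}$. The **constants** of a set of derivations are the elements that all of them annihilate. The constants of $\mathcal X$ are the complex numbers.

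Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C$. We call its elements **forms**. For a subfield $F$, let $\Omega_F$ be the $F$-span of $\{df\mid f\in F\}$. Its $K$-span $K\Omega_F$ has dimension equal to the transcendence degree of $F$ over $\mathbb C$. Only algebraic relations hold in $\Omega$. For example, $dt_i$ and $d(t_i^\alpha)$ are linearly independent.

A derivation $\xi$ acts on forms by $L_\xi(a\,db)=(\xi a)\,db+a\,d(\xi b)$, and Cartan's formula reads
$$L_\xi\varphi=i_\xi\,d\varphi+d(\varphi(\xi)).$$
We will use the following immediate fact:

$$\varphi\in\Omega_F\quad\Longrightarrow\quad i_\xi\,d\varphi\in K\Omega_F.\tag{3}$$

A form is **null** if it vanishes on $\mathcal X$. As $\mathcal X$ is closed under brackets, $L_X$ preserves null forms for $X\in\mathcal X$. For $v\in K^{4k}$, put $\iota(v)=\sum v_{i\nu}\,dz_{i\nu}$. This form is null only if $v=0$.

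We first recall two tools that go back to Ax (1971).

**Lemma 3.** *Let $\mathcal D$ be a set of derivations of $K$ with field of constants $C$. Let $U\subseteq\Omega$ be a subspace and let $(\varphi_j)$ be a family of forms. Suppose that $L_\xi U\subseteq U$ and $L_\xi\varphi_j\in U$ for all $\xi\in\mathcal D$ and all $j$. Then the linear relations among the $\varphi_j$ modulo $U$ are spanned by relations with coefficients in $C$.*

*Proof.* We may assume that the family is finite. Applying $\xi$ to the coefficients of a relation gives a relation. For a member of the reduced echelon basis of the relations, the result vanishes in all pivot positions, so it is zero. ∎

**Lemma 4.** *Let $\mathbb C\subseteq E\subseteq L$ be fields and let $\sigma$ be an automorphism of $\mathbb C$. If $\sum c_j\,da_j/a_j\in L\Omega_E$, with $c_j\in\mathbb C$ and $a_j\in L^\times$, then $\sum\sigma(c_j)\,da_j/a_j\in L\Omega_E$.*

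*Proof.* We use the following result (Ax 1971; Rosenlicht 1976). If $b_l\in E$ are linearly independent over $\mathbb Q$ and $\sum b_l\,d\mu_l/\mu_l\in L\Omega_E$, then every $\mu_l$ is algebraic over $E$.

Write $c_j=\sum_ln_{jl}b_l$ with integers $n_{jl}$ and $\mathbb Q$-independent $b_l\in\mathbb C$. Put $\mu_l=\prod_ja_j^{n_{jl}}$. The cited result gives $d\mu_l\in L\Omega_E$, and the second sum in the statement equals $\sum\sigma(b_l)\,d\mu_l/\mu_l$. ∎

Put $e_i=t_i^\alpha$ and $y_i=(e_i+1)^{1/\alpha}$. By (1), $y_i$ is algebraic over $\mathbb C(z,t_i)$. The forms

$$
\eta_{i1}=\frac{de_i}{e_i}-\alpha\frac{dt_i}{t_i},\qquad
\eta_{i2}=\frac{d(e_i+1)}{e_i+1}-\alpha\frac{dy_i}{y_i}
$$

are closed and null, so $L_X$ annihilates them for $X\in\mathcal X$. Modulo these two forms we have

$$
\frac{dy_i}{y_i}\equiv\frac{e_i}{e_i+1}\,\frac{dt_i}{t_i},\qquad
\frac{dt_i}{t_i}\equiv\theta_i\sum_\nu h_\nu(t_i)\,dz_{i\nu},\tag{4}
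$$

where $\theta_i=1/(t_i(1-f_i'(t_i)))$. The second congruence follows by applying $d$ to (1), since the $h_\nu$ are algebraic functions.

For $c\in\mathbb C^{2k}$, put $\eta_c=\sum_i(c_{i1}\eta_{i1}+c_{i2}\eta_{i2})$. Let $v_c\in K^{4k}$ be the vector whose $i$-th block is
$$\Big(c_{i1}+c_{i2}\frac{e_i}{e_i+1}\Big)\,\theta_i\,h(t_i).$$
As $e_i\notin\mathbb C$, this block vanishes only if $c_{i1}=c_{i2}=0$.

Since $\alpha$ is irrational, we can fix an automorphism $\sigma$ of $\mathbb C$ with $\sigma\alpha\ne\alpha$. Let $\tilde\eta_c$ arise from $\eta_c$ by applying $\sigma$ to the coefficients of all its logarithmic differentials. By (4),

$$\tilde\eta_c\equiv(\alpha-\sigma\alpha)\,\iota(v_{\sigma c})\tag{5}$$

modulo the forms $\eta_{i1},\eta_{i2}$ of the blocks in which $c$ is nonzero.

For a subfield $L\supseteq\mathbb C(z)$, let $\operatorname{cl}(L)$ be the smallest algebraically closed subfield of $K$ that contains $L$ and contains $e_i$ whenever it contains $t_i$.

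**Definition 4 (Stage).** A **stage** consists of a field $F=\operatorname{cl}(F)\supseteq\mathbb C(z)$ and a $K$-space $V$ of null forms such that

1. $V$ is spanned by forms in $\Omega_F$;
2. $L_XV\subseteq V$ for all $X\in\mathcal X$;
3. $\eta_{i1},\eta_{i2}\in V$ whenever $t_i\in F$;
4. $\dim(F,V):=\dim_K(K\Omega_F/V)$ is finite.

Intuitively, $F$ holds the quantities computed so far, and $V$ records the instances of the chain rule known to hold between them. The $dz_{i\nu}$ are independent modulo null forms, so every stage has dimension at least $4k$.

**Lemma 5.** *Let $(F,V)$ be a stage and let $u_1,u_2\in F$ be analytic germs. There is a stage $(F',V')$ such that $F'$ contains $F$ and every analytic function of $(u_1,u_2)$, and such that the set $J=\{i\mid t_i\in F'\setminus F\}$ satisfies*
$$|J|\le3\big(\dim(F,V)-\dim(F',V')\big).$$

*Proof.* **Step 1: the new stage.** Let $\mathcal X_u=\{X\in\mathcal X\mid Xu_1=Xu_2=0\}$, and let $C$ be its field of constants. Then $C$ contains every analytic function of $(u_1,u_2)$. Let $V_C$ be the space of null forms in $K\Omega_C$.

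Apply Lemma 3 to $\mathcal X_u$, the space of all null forms, and the family $(d\gamma)_{\gamma\in C}$. It shows that $V_C$ is spanned by forms in $\Omega_C$. Cartan's formula and (3) then give $L_XV_C\subseteq V_C$ for all $X\in\mathcal X$.

For $\gamma\in C$, the functional $X\mapsto X\gamma$ vanishes on $\mathcal X_u$. It is therefore a combination of $X\mapsto Xu_1$ and $X\mapsto Xu_2$, so

$$K\Omega_C=V_C+K\,du_1+K\,du_2.\tag{6}$$

Put $F'=\operatorname{cl}(FC)$. Let $V'$ be spanned by $V$, $V_C$ and the forms $\eta_{i1},\eta_{i2}$ with $i\in J$. Conditions 1–3 hold.

The field $F'$ is algebraic over $FC(e_i\mid i\in J)$. By (4) and (6), $K\Omega_{F'}=K\Omega_F+V'$. Hence $(F',V')$ is a stage, and

$$\lambda:=\dim(F,V)-\dim(F',V')=\dim\big((V'\cap K\Omega_F)/V\big).\tag{7}$$

Let $R$ be the space of those $c\in\mathbb C^{2k}$ that are supported on the blocks in $J$ and satisfy $\eta_c\in V+V_C$. Put $\rho=\dim R$. By Lemma 3 for $\mathcal X$, the $2|J|$ new forms have rank $2|J|-\rho$ modulo $V+V_C$. By (6), the space $K\Omega_{F'}/(V+V_C)$ has dimension at most $\dim(F,V)+|J|$. Consequently

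$$|J|\le\lambda+\rho.\tag{8}$$

It remains to prove that $\rho\le2\lambda$.

**Step 2: separating $F$ from $C$.** We claim that

$$\eta_c\in\Omega_F+K\Omega_C\qquad\text{for all }c\in R.\tag{9}$$

The point is that the first summand has coefficients in $F$.

We know that $\eta_c\in V+K\Omega_C$. Apply Lemma 3 to $\mathcal X_u$, the space $V$, and the family consisting of $\eta_c$ and all $d\gamma$ with $\gamma\in C$. It yields
$$\eta_c=\beta+\varphi\qquad\text{with }\beta\in V,\ \varphi\in\Omega_C.$$
Applied to the $d\gamma$ alone, it shows that $U=V\cap K\Omega_C$ is spanned by forms in $\Omega_C$.

Let $\mathcal D$ be the set of all derivations of $K$ that vanish on $F$. Its field of constants is $F$, because $F$ is algebraically closed. Let $\xi\in\mathcal D$. By condition 1, all forms in $V$ vanish on $\xi$, and $L_\xi V\subseteq V$.

For $\psi\in U\cap\Omega_C$, we have $L_\xi\psi=i_\xi\,d\psi\in K\Omega_C$ by (3). Hence $L_\xi U\subseteq U$. Since $\eta_c$ is closed, we also have
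$$L_\xi\beta=i_\xi\,d\beta=-i_\xi\,d\varphi\in K\Omega_C,$$
so $L_\xi\beta\in U$.

Now apply Lemma 3 to $\mathcal D$, the space $U$, and the family consisting of $\beta$ and all $df$ with $f\in F$. As $\beta\in K\Omega_F$, it yields $\beta\in\Omega_F+U$. This proves (9).

**Step 3: four copies.** Let $K^*$ be the fraction field of $K\otimes_FK\otimes_FK\otimes_FK$. This ring is a domain because $F$ is algebraically closed. A superscript $(a)$, for $1\le a\le4$, denotes the image of an element, vector or form in the $a$-th copy. Forms in $\Omega_F$ have the same image in all copies. Modulo $K^*\Omega_F$, the spaces $K^*\Omega^{(a)}$ form a direct sum.

Put
$$W=V'+K\,du_1+K\,du_2,\qquad W^*=\sum_aK^*W^{(a)}.$$
By (6), $W$ contains $K\Omega_C$. We extend $\iota$ to $(K^*)^{4k}$ and estimate the dimension of $\iota^{-1}(W^*)$ in two ways.

By the direct sum property, $W^*\cap K^*\Omega_F$ is spanned by the four copies of $W\cap K\Omega_F$. By (7), the latter space is spanned by $V$, $du_1$, $du_2$ and $\lambda$ further forms. The span of $V,du_1,du_2$ is the same in every copy. So $W^*\cap K^*\Omega_F$ is spanned by the first copy of $W\cap K\Omega_F$ and at most $3\lambda$ further forms.

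Since $V'$ consists of null forms, $\iota^{-1}(W)$ has dimension at most 2. Therefore

$$\dim\iota^{-1}(W^*)\le2+3\lambda.\tag{10}$$

**Step 4: independent vectors.** Let $E$ be the field generated by the four copies of $C$. Then $K^*\Omega_E\subseteq W^*$. For $c\in R$, (9) gives
$$\eta_c^{(a)}-\eta_c^{(1)}\in K^*\Omega_E.$$
By Lemma 4, the same holds for $\tilde\eta_c^{(a)}-\tilde\eta_c^{(1)}$. Hence, by (5),

$$v_c^{(a)}-v_c^{(1)}\in\iota^{-1}(W^*)\qquad\text{for }c\in\sigma R,\ a=2,3,4.\tag{11}$$

For $i\in J$, the element $t_i$ is transcendental over $F$. None of $t_i^2+1$, $t_i^2+2$ and their product is a square in $F(t_i)$, so the four entries of $h(t_i)$ are linearly independent over $F$. Their alternating tensor is therefore nonzero. This tensor is the determinant of $h(t_i)^{(1)},\dots,h(t_i)^{(4)}$, so these four vectors are linearly independent over $K^*$.

The space $\sigma R$ has dimension $\rho$, and each block has two coordinates. An echelon basis thus contains $\lceil\rho/2\rceil$ vectors $c$ whose first nonzero blocks $i(c)$ are distinct. For these $c$, reduce the vectors (11) modulo the vectors $h(t_i)^{(1)}$, each placed in its own block. The first nonzero block of the result is a nonzero multiple of $h(t_{i(c)})^{(a)}$. These $3\lceil\rho/2\rceil$ vectors are therefore linearly independent.

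By (10), $3\lceil\rho/2\rceil\le2+3\lambda$, so $\rho\le2\lambda$. Together with (8), this gives $|J|\le3\lambda$. ∎

We can now count the functions needed to obtain all the roots.

**Proposition 1.** *Let $s_1,\dots,s_\ell$ be arbitrary analytic germs at a point of $Z$. If each of $t_1,\dots,t_k$ is a quotient of superpositions of $z,s_1,\dots,s_\ell$, then $k\le3\ell$.*

*Proof.* Put $F_0=\operatorname{cl}(\mathbb C(z,s))$ and $J_0=\{i\mid t_i\in F_0\}$. Let $V_0$ be spanned by the forms $\eta_{i1},\eta_{i2}$ with $i\in J_0$. Then $(F_0,V_0)$ is a stage, and $F_0$ has transcendence degree at most $4k+\ell+|J_0|$.

These $2|J_0|$ forms are linearly independent. Otherwise Lemma 3 gives $\eta_c=0$ for some nonzero complex $c$, and Lemma 4 with $E=\mathbb C$ gives $\tilde\eta_c=0$. By (5), the form $\iota(v_{\sigma c})$ is then null, which forces $c=0$. Hence
$$\dim(F_0,V_0)\le4k+\ell-|J_0|.$$

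Apply Lemma 5 to the finitely many operations in the given superpositions, in their order of evaluation. The last stage contains every $t_i$ and has dimension at least $4k$. Adding the inequalities gives $k-|J_0|\le3(\ell-|J_0|)$, so $k\le3\ell$. ∎

**Proposition 2 (Main result).** *Let $\alpha>1$ be irrational and let $k\ge2$. Every translation of $P_k$ over piecewise analytic unary and binary connectives has at least $k/3-1$ auxiliary atoms. In particular, no finite theory over such connectives and the atoms of $P_4$ has exactly the answer sets of $P_4$ as its models.*

*Proof.* Suppose that a translation has $\ell$ auxiliary atoms. By Lemma 2, Proposition 1 applies to the $\ell+1$ germs $\zeta,s_1,\dots,s_\ell$. Hence $k\le3(\ell+1)$. ∎

## 6 Example: a Program That Recognizes the Irrationals

If the t-norm may be chosen freely, a short topological argument rules out auxiliary atoms altogether. We use an ordinal sum $\mathcal T$ of Łukasiewicz t-norms, described in terms of deficits. Given disjoint intervals $[a,b]$, two deficits $\delta,\delta'$ in the same interval combine to $\min(b,\delta+\delta'-a)$. All other pairs combine to their maximum. Such an ordinal sum is a continuous t-norm.

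Let $g(\delta)$ be the deficit of $\mathcal T(w,w)$ when $w$ has deficit $\delta>0$. Outside the intervals, $\delta/g(\delta)=1$. On $[a,b]$, this ratio is smallest at the midpoint $\mu$, where it equals $\mu/b$. We call $1-\mu/b$ the **depth** of the interval. An interval of depth below $1/10$ lies within $(8\mu/9,10\mu/9)$.

Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$. For each $j$, take two intervals:

- $A_j$, with midpoint $8^{-j}$ and depth $q_j/10$;
- $B_j$, with midpoint $8^{-j}/2$ and depth $(1-q_j)/10$.

These intervals are disjoint, and they define $\mathcal T$. The program $Q$ guesses $x$ and has the rules
$$w\gets G(x,w),\qquad w\gets\mathcal T_l\big(G(x',\mathcal S_p(w,\tfrac12)),\ G(x',\mathcal S_p(w,\tfrac12))\big),$$
where $G(x,w)$ abbreviates $\mathcal S_p(\mathcal T_p(x,0.1),\mathcal T(w,w))$. It has three atoms, and its only loop is $\{w\}$.

**Proposition 3.** *The program $Q$ has no translation, with any number of auxiliary atoms, over connectives whose graphs are countable unions of compact sets. This class includes all continuous and all piecewise analytic connectives.*

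*Proof.* Let $0<x<1$ and $x'=1-x$. A deficit $\delta>0$ for $w$ satisfies both rules iff
$$\delta\le(1-x/10)\,g(\delta)\quad\text{and}\quad\delta/2\le(1-x'/10)\,g(\delta/2).$$
Both $\delta$ and $\delta/2$ must then lie in intervals of $\mathcal T$. The ratio of the two midpoints is between $1.6$ and $2.5$, so the intervals are $A_j$ and $B_j$ for some $j$. Their depths give $x\le q_j$ and $1-x\le1-q_j$, so $x=q_j$. Conversely, if $x=q_j$, then $\delta=8^{-j}$ satisfies both inequalities.

The interpretation with $w=1$ is therefore an answer set iff $x$ is irrational.

Countable unions of compact sets are closed under finite products, finite intersections and projections. Given a translation, the graph of each of its formulas would be such a union, and so would the collection of answer sets. The irrationals in $(0,1)$ would then be a countable union of compact sets, contradicting Baire's theorem. ∎

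## 7 Łukasiewicz Programs

We finally consider the case singled out by Janssen et al. In a **Łukasiewicz program**, each body applies one of $\mathcal T_l,\mathcal S_l,\mathcal T_m,\mathcal S_m$ to a list of literals, with repetitions allowed. Let $n$ be the number of atoms and $m$ the total length of these lists. The **size** of a formula or theory is its number of occurrences of atoms and constants.

A **derivation scheme** $\pi$ assigns to each atom $a$ one of the following:

- the constant 0 or 1;
- a $\mathcal T_l$- or $\mathcal S_l$-body of a rule for $a$;
- one literal of a $\mathcal T_m$- or $\mathcal S_m$-body of a rule for $a$.

The resulting dependencies through unnegated atoms must be acyclic. Unfolding them turns each atom $a$ and each body $B$ into formulas $a^\pi$ and $B^\pi$ over constants and negated atoms.

**Lemma 6.** *For every interpretation $I$ of a Łukasiewicz program $P$, some derivation scheme $\pi$ makes $a\mapsto I(a^\pi)$ the least model of $P^I$.*

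*Proof.* Let $M$ be the least model. First assign constants to the atoms with value 0 or 1. Then, as long as possible, assign to a further atom $a$ a permitted expression of value $M(a)$ whose unnegated atoms have already been treated.

Suppose that a nonempty set $U$ of atoms remains. Lower their values by a small $\varepsilon>0$. Only a rule $a\gets B$ of $P^I$ with $a\in U$ and $M(B)=M(a)\in(0,1)$ could become violated. If $B$ uses $\mathcal T_l$ or $\mathcal S_l$, it contains an unnegated atom of $U$. If it uses $\mathcal T_m$ or $\mathcal S_m$, all its literals of value $M(a)$ are unnegated atoms of $U$. In both cases its value falls by at least $\varepsilon$. We obtain a smaller model, a contradiction. ∎

**Proposition 4.** *Every Łukasiewicz program has a translation of size $O(m(2+m/n)^n)$, without auxiliary atoms, over the Łukasiewicz and Gödel connectives.*

*Proof.* Take $\mathcal I_l(B,a)$ for every rule $a\gets B$. For every derivation scheme $\pi$, add
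$$
\mathcal I_l\Big(\mathcal N_m\big(\mathcal N_l\big(\min_{a\gets B}\mathcal I_l(B^\pi,a^\pi)\big)\big),\ \min_a\mathcal I_l(a,a^\pi)\Big).
$$
The first group says that $I$ is a model of $P^I$. The formula for $\pi$ says that if $a\mapsto I(a^\pi)$ is a model of $P^I$, then $I$ lies below it. By Lemma 6, these conditions characterize the answer sets.

Let $L_\pi$ be the product of the sizes of the expressions chosen by $\pi$. Each $a^\pi$ has size at most $L_\pi$, so the formula for $\pi$ has size $O(mL_\pi)$. If $m_a$ is the total length of the bodies for $a$, then
$$\sum_\pi L_\pi\le\prod_a(2+m_a)\le(2+m/n)^n.\qquad∎$$

These formulas are indexed by schemes rather than by loops. The next result shows that one short formula per loop is impossible.

**Proposition 5.** *For all integers $b\ge2$ and $q\ge1$, there is a Łukasiewicz program with $n=q+6$, $m=bq+9$ and exactly one loop that has the following property. Every translation with $\ell$ auxiliary atoms over the Łukasiewicz and Gödel connectives contains a formula of size at least $b^{q/(\ell+1)}$.*

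*Proof.* Guess $x$ and $y$, and add the rules
$$
w_0\gets\mathcal S_l(x,v,v),\qquad
w_i\gets\mathcal S_l(\underbrace{w_{i-1},\dots,w_{i-1}}_{b})\quad(1\le i\le q),\qquad
v\gets\mathcal T_l(w_q,\mathcal N_l(y)).
$$
Let $0<y\le1/2$, and consider the least model of the reduct. If $b^qx\le y$, then $v=0$ and $w_q<1$. If $b^qx>y$, then $v=w_q-y>0$. In that case $w_q<1$ would give $w_q=b^q(x+2v)>y+v=w_q$. So $w_q=1$ and $v=1-y$, and all $w_i$ equal 1.

Substitute $w_i=1$, $v=y'=1-y$ and $x'=1-x$ in a translation whose formulas have size at most $S$. For $0<y\le1/2$, its models now project onto the region $b^qx>y$.

Every subformula is piecewise affine, with integer gradients whose 1-norm is at most its size. The models in this range thus form a finite union of relatively open polytopes, defined by hyperplanes with integer normals of 1-norm at most $S$. The closure of one of them has a face that projects onto a nondegenerate segment of the line $y=b^qx$.

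The normals that define this face span a space whose intersection with $\mathbb R^2\times\{0\}^\ell$ is the line through $(b^q,-1,0,\dots,0)$. Eliminating the auxiliary coordinates by Cramer's rule gives a nonzero integer vector on that line. Its entries are minors of order at most $\ell+1$, so they have absolute value at most $S^{\ell+1}$. Hence $b^q\le S^{\ell+1}$. ∎

For $\ell=0$ and fixed $n\ge7$, the worst-case size therefore lies between $\Omega(m^{n-6})$ and $O(m^{n+1})$.

## 8 Discussion

Three assumptions in Proposition 2 cannot be dropped.

- **The t-conorm.** Without it, the loop formulas of Janssen et al. apply.
- **The irrationality of $\alpha$.** For rational $\alpha$, the answer sets form a semialgebraic set by the Tarski–Seidenberg theorem. After scaling, polynomial inequalities and their Boolean combinations can be written with constants and the Łukasiewicz, product and Gödel connectives. No auxiliary atom is then needed.
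- **Some regularity of the target connectives.** An injective binary connective and an indicator function can define any set.

We do not claim that the factor $1/3$ is optimal. Some finite number of auxiliary atoms suffices for $P_k$, because every set definable in the real exponential field is existentially definable there (Wilkie 1996). Whether linearly many suffice for all programs over these connectives is left open.

Proposition 5 concerns the size of fuzzy formulas. It gives no lower bound for mixed integer programs with coefficients written in binary.

## 9 Related Work

Lifschitz and Razborov (2006) showed that classical programs have no polynomial translations without new atoms, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$. Loop formulas nevertheless exist even for disjunctive programs (Lee and Lifschitz 2003). Complexity results for FASP, such as those of Blondeel et al. (2014), therefore do not by themselves exclude loop formulas.

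Alviano and Peñaloza (2015) translate FASP to satisfiability modulo theories. Their ordered completion uses one rank variable per atom and excludes recursion through the Łukasiewicz t-conorm. Their general translation uses universal quantifiers. The closest earlier impossibility result that we know of is the closedness argument of Janssen et al. (2012), which Proposition 3 extends. Hiding a computation behind atoms that all become true is the saturation technique of Eiter and Gottlob (1995).

Superpositions are the subject of Hilbert's thirteenth problem, and Ostrowski (1920) gave an early explicit impossibility result. Gabrielov (2007) constructed projections that have no quantifier-free description by exponential algebraic functions. Proposition 2 allows every piecewise analytic binary function and also counts existential variables.

The manifold $M$ in Lemma 2 is obtained by a standard desingularization argument, used for instance by Wilkie (1996). The use of Lie derivatives and logarithmic differentials follows Ax (1971). Analysing a tower of field extensions one step at a time is the method of Liouville's theory (Rosenlicht 1976).

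## 10 Conclusion

The reduction of Janssen et al. does not extend to t-conorms in general, in any logic with piecewise analytic unary and binary connectives. Adding the probabilistic sum can force linearly many auxiliary atoms with Yager t-norms, and it can make translation impossible with a suitable ordinal sum. For Łukasiewicz programs, the Gödel negation restores a translation without new atoms, but a single loop may then need a formula of exponential size.

## References

Alviano, M. and Peñaloza, R. 2015. Fuzzy answer set computation via satisfiability modulo theories. *Theory and Practice of Logic Programming* 15, 588–603.

Ax, J. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Blondeel, M., Schockaert, S., Vermeir, D., and De Cock, M. 2014. Complexity of fuzzy answer set programming under Łukasiewicz semantics. *International Journal of Approximate Reasoning* 55, 1971–2003.

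Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Gabrielov, A. 2007. Counterexamples to quantifier elimination for fewnomial and exponential expressions. *Moscow Mathematical Journal* 7, 453–460.

Janssen, J., Schockaert, S., Vermeir, D., and De Cock, M. 2012. Reducing fuzzy answer set programming to model finding in fuzzy logics. *Theory and Practice of Logic Programming* 12, 811–842. arXiv:1104.5133.

Lee, J. and Lifschitz, V. 2003. Loop formulas for disjunctive logic programs. In *Proceedings of ICLP 2003*, 451–465.

Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7, 261–268.

Lin, F. and Zhao, Y. 2004. ASSAT: computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157, 115–137.

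Ostrowski, A. 1920. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* 8, 241–298.

Rosenlicht, M. 1976. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65, 485–492.

van den Dries, L. and Miller, C. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85, 19–56.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

Yager, R. R. 1980. On a general class of fuzzy connectives. *Fuzzy Sets and Systems* 4, 235–242.
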